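# Maximizing an Oracle Norm under Convex Quadratic Constraints: the Approximation Exponent is 3/4 under the Randomized Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximization of $N(Mx+v)$ over a bounded, strictly feasible set defined by $m$ convex quadratic inequalities, where $N$ is an arbitrary norm on $\mathbb R^r$ given by an oracle. In expected polynomial time we construct $4(r+1)$ feasible points, independent of $N$, one of which is optimal within a factor $O(r^{3/4}(\log 2m)^{1/4})$. Assuming the randomized exponential time hypothesis, we prove that no polynomial-time algorithm attains a factor $o(r^{3/4}/\log^2 r)$. This lower bound allows adaptive queries to $N$, and it holds for linear constraints in a number of variables polynomial in $r$.

**Key words:** global optimality condition, norm maximization, convex quadratic constraints, approximation threshold

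## 1. Introduction

Maximizing a norm over a convex set is a basic problem of global optimization. It includes the computation of diameters, of farthest points and of operator norms. We study it in the form

$$(\mathcal P)\quad\begin{cases}\text{maximize} & N(y(x)),\qquad y(x):=Mx+v\in\mathbb R^r,\\ \text{subject to} & x\in C:=\{x\in\mathbb R^n: g_i(x)\le 0,\ i=1,\dots,m\},\end{cases}$$

where $g_i(x):=\frac12\langle Q_ix,x\rangle+\langle b_i,x\rangle+c_i$ and the $Q_i$ are positive semidefinite. The constraints and the map $y$ are given explicitly. The norm $N$ is known through an oracle, which returns its value and a subgradient to any requested precision. We write $\|\cdot\|$ for the Euclidean norm.

Hiriart-Urruty [13] treated these constraints with a convex quadratic objective, which covers Euclidean $N$. He made his general characterization of global maximizers [12] explicit in that case, and left aside complexity and approximation. Since $(\mathcal P)$ is NP-hard already for polytopes [4], an exact condition is unlikely to be easy to check. We ask how close to optimality a polynomial-time test can come. A point $\bar x\in C$ has *ratio* $\kappa$ if $N(y(x))\le\kappa N(y(\bar x))$ for all $x\in C$.

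Several special cases have been studied. For quadratic objectives, semidefinite relaxation loses a factor $O(\log m)$ over concentric ellipsoids [18], and the factors in [9, 22] for general ellipsoids are polynomial in $m$. For $\ell_p$ norms over bodies given by oracles, see [6, 17]. Constant-factor approximation of the Euclidean norm over polytopes is NP-hard [5].

For an arbitrary norm, two bounds are known. There *exist* $O(r)$ points of $C$ which give ratio $O(\sqrt r)$ for all norms at once, by Barvinok's approximation of convex bodies by polytopes [2]. One can *compute* $r$ points which give ratio $2r$, namely a barycentric spanner [1]. We know of no earlier polynomial-time ratio $O(r^{1-\delta})$, $\delta>0$, for arbitrary norms, even with linear constraints.

We show that, *under the randomized exponential time hypothesis, the best exponent of $r$ attainable in polynomial time is $3/4$.* Section 2 gives the algorithm, which needs no complexity assumption. Section 3, the main part of the paper, gives the lower bound. It constructs a linear functional which is large on $y(C)$ when a given formula is satisfiable, but which cancels on every part of a solution small enough to be guessed. Such a functional can be hidden inside a norm.

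## 2. A finite test for approximate global optimality

For a convex function $f:\mathbb R^n\to\mathbb R$, a set $D\subset\mathbb R^n$ and $\varepsilon>0$, put

$$\partial_\varepsilon f(\bar x):=\{s: f(x)\ge f(\bar x)+\langle s,x-\bar x\rangle-\varepsilon\ \text{ for all }x\},$$
$$\mathcal N_\varepsilon(D,\bar x):=\{s:\langle s,x-\bar x\rangle\le\varepsilon\ \text{ for all }x\in D\}.$$

THEOREM 1. ([12, 13]) *Let $D$ be closed and convex. A point $\bar x\in D$ maximizes $f$ over $D$ exactly when $\partial_\varepsilon f(\bar x)\subset\mathcal N_\varepsilon(D,\bar x)$ for every $\varepsilon>0$.*

Our aim is to replace $\mathcal N_\varepsilon(C,\bar x)$ by a polyhedron $\mathcal N_\varepsilon(P,\bar x)$, where $P\subset C$ is small and does not depend on the norm. Throughout the paper the input satisfies the following:

- the data are rational;
- a rational point $x_0$ with $g_i(x_0)<0$ for all $i$ is given (Slater's condition);
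- a ball containing $C$ is given.

We shall use one probabilistic inequality several times. If $\xi$ has independent uniform $\pm1$ coordinates and $\|e\|=1$, then

$$\mathbb E\exp(\langle e,\xi\rangle^2/4)\le\sqrt2.\tag{1}$$

Indeed, with $\zeta$ a standard Gaussian variable, the left side equals $\mathbb E\exp(\zeta\langle e,\xi\rangle/\sqrt2)\le\mathbb E\exp(\zeta^2/4)=\sqrt2$.

### 2.1. THE CASE OF A EUCLIDEAN NORM

Move the origin to $x_0$, so that $c_i<0$ and $b_i=\nabla g_i(0)$. Given an $r\times n$ matrix $H$, we want to approximate $R:=\max_{x\in C}\|Hx\|$. Consider the convex program, in the variables $x\in\mathbb R^n$ and $Y\in\mathbb R^{n\times r}$,

$$\rho:=\sup\Big\{\operatorname{tr}(HY):\ g_i(x)+\|Y^Tb_i\|+\tfrac12\operatorname{tr}(Y^TQ_iY)\le0,\ \ i=1,\dots,m\Big\}.\tag{2}$$

We round its solution as in [18], and we extract test directions from its dual. For linear constraints this dual is a bound by linear decision rules, of the kind used for convex maximization in [20]. Short lists of test directions are also used, for $2\to q$ norms, in [14].

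*Feasible points obtained from (2).* Let $(x,Y)$ be feasible in (2), and put

$$S_i:=\frac{Y^Tb_ib_i^TY}{\|Y^Tb_i\|^2}+\frac{Y^TQ_iY}{\operatorname{tr}(Y^TQ_iY)},$$

omitting any term whose denominator is zero. If $\langle S_iw,w\rangle\le1$ for all $i$, then $g_i(\pm Yw)\le-g_i(x)$. By convexity, both points $(x\pm Yw)/2$ then lie in $C$.

Let $\xi\in\{\pm1\}^r$ be uniform and $t:=(8\log 24m)^{1/2}$. Since $\operatorname{tr}S_i\le2$, diagonalization, Jensen's inequality and (1) give $\mathbb E\exp(\langle S_i\xi,\xi\rangle/8)\le\sqrt2$. Hence $\langle S_i\xi,\xi\rangle\le t^2$ for all $i$, except with probability at most $1/16$.

Also $\mathbb E\|HY\xi\|^2=\|HY\|_F^2$ and $\mathbb E\|HY\xi\|^4\le3\|HY\|_F^4$. By the Paley–Zygmund inequality, $\|HY\xi\|\ge\|HY\|_F/2$ with probability at least $3/16$.

Both events can be checked, and they hold together with probability at least $1/8$. In that case one of the two feasible points $x':=(x\pm Y\xi/t)/2$ satisfies

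$$\|Hx'\|\ge\frac{\|HY\|_F}{4t}\ge\frac{\operatorname{tr}(HY)}{4t\sqrt r}.\tag{3}$$

In particular, $\rho$ is finite.

*Test directions obtained from the dual.* For $\lambda_i\ge0$ and $z_i\in\mathbb R^r$, write $Q_\lambda:=\sum\lambda_iQ_i$ and $G:=H-\sum z_ib_i^T$. Consider the semidefinite program

$$\begin{cases}\text{minimize }\ \rho_1+\frac12\operatorname{tr}W\ \text{ subject to}\\[2pt] \sum\lambda_ig_i\ge-\rho_1\text{ on }\mathbb R^n,\qquad\|z_i\|\le\lambda_i,\qquad\begin{pmatrix}W&G\\G^T&Q_\lambda\end{pmatrix}\succeq0.\end{cases}\tag{4}$$

It has a feasible solution of value $\rho$. To see this, note that $(0,0)$ is a Slater point of (2). So for some $\lambda\ge0$ we have $\rho=\rho_1+\rho_2$, where $\rho_1:=-\inf\sum\lambda_ig_i\ge0$ and

$$\rho_2:=\sup_Y\ \min_{\|z_i\|\le\lambda_i}\big[\operatorname{tr}(GY)-\tfrac12\operatorname{tr}(Y^TQ_\lambda Y)\big]\ge0.$$

The $z_i$ range over a compact convex set, so the minimax theorem lets us exchange the supremum and the minimum. For the minimizing $z_i$, the rows of $G$ lie in the range of $Q_\lambda$. Thus $W:=GQ_\lambda^+G^T$ is feasible, and $\frac12\operatorname{tr}W=\rho_2$.

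Take any feasible solution of (4) of value at most $\rho$, and put $\rho_2:=\frac12\operatorname{tr}W$. Let $x\in C$. We have $g_i(x/2)=\frac12(g_i(x)+g_i(0))-\frac18\langle Q_ix,x\rangle$. The first constraint of (4), applied at $x/2$, therefore gives

$$\sum\lambda_i\big(|g_i(x)|+|g_i(0)|\big)+\tfrac14\langle Q_\lambda x,x\rangle\le2\rho_1.$$

Since $\langle b_i,x\rangle=g_i(x)-g_i(0)-\frac12\langle Q_ix,x\rangle$, it follows that

$$\sum\lambda_i|\langle b_i,x\rangle|\le4\rho_1,\qquad\langle Q_\lambda x,x\rangle\le8\rho_1.$$

Let $e_1,\dots,e_r$ be orthonormal eigenvectors of $W$. The last constraint of (4) gives $\langle e,Gx\rangle^2\le\langle We,e\rangle\langle Q_\lambda x,x\rangle$ for every $e$. Taking $e=\sum\pm e_j$ with suitable signs, we get $\sum_j|\langle e_j,Gx\rangle|\le4\sqrt{\rho_1\rho_2}$.

Let $\Theta$ consist of the $e_j$ and the normalized nonzero $z_i$. The identity

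$$Hx=\sum_i\langle b_i,x\rangle z_i+\sum_j\langle e_j,Gx\rangle e_j$$

writes $Hx$ as a combination of vectors of $\Theta$. The absolute values of the coefficients sum to at most $4\rho_1+4\sqrt{\rho_1\rho_2}\le5\rho$. Taking the inner product with $Hx$, we obtain

$$\|Hx\|^2\le5\rho\max_{e\in\Theta}|\langle e,Hx\rangle|\quad\text{for all }x\in C.\tag{5}$$

Now maximize each linear function $\pm\langle e,Hx\rangle$, $e\in\Theta$, over $C$. Let $\eta$ be the largest value of $\|Hx\|$ among these maximizers and the point (3) obtained from a solution of (2). Then (3) and (5) give

$$R^2\le5\rho\,\eta\le20\,t\sqrt r\,\eta^2.$$

A constant term $h$ costs only a constant factor. Indeed, $\|Hx+h\|\le R+\|h\|$ on $C$, while either the origin or the point attaining $\eta$ has $\|Hx+h\|\ge\max(\|h\|,\eta/2)$. We have proved the following.

PROPOSITION 1. *Given $H\in\mathbb R^{r\times n}$ and $h\in\mathbb R^r$, one can find in expected polynomial time a point $\hat x\in C$ such that*

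$$\max_{x\in C}\|Hx+h\|\le\kappa_0\|H\hat x+h\|,\qquad\kappa_0=O\big((r\log2m)^{1/4}\big).$$

Finite precision is dealt with in Remarks 1.

### 2.2. THE CASE OF AN ARBITRARY NORM

We insert Proposition 1 into the rounding procedure of Khachiyan [16], and then sparsify as in [2]. Passing to a subspace if necessary, assume that $y(C)$ spans $\mathbb R^r$.

We maintain a matrix $X=\sum_lp_ly_ly_l^T$, where $p$ is a probability vector and the $y_l$ are images of known points of $C$. Initially take $r$ linearly independent images of points near $x_0$, with equal weights.

Apply Proposition 1 to the map $X^{-1/2}y(\cdot)$, and let $\hat y:=y(\hat x)$ and $\omega:=\langle X^{-1}\hat y,\hat y\rangle$. If $\omega\le4r$, stop. Otherwise replace $X$ by $(1-\frac1{2r})X+\frac1{2r}\hat y\hat y^T$ and repeat. Each replacement multiplies $\det X$ by

$$\Big(1-\frac1{2r}\Big)^{r-1}\Big(1-\frac1{2r}+\frac\omega{2r}\Big)\ge\frac54.$$

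The initial value of $|\log\det X|$ is polynomial in the input size, and always $\det X\le\max_C\|y\|^{2r}$. So the procedure stops after polynomially many steps. At that time

$$\langle X^{-1}y,y\rangle\le4r\kappa_0^2\quad\text{for all }y\in y(C).\tag{6}$$

By the theorem of Batson, Spielman and Srivastava [3], a sum $A$ of positive semidefinite rank-one matrices of order $r+1$ can be reweighted in polynomial time into a sum $A'$ with at most $4(r+1)$ nonzero terms and $A\preceq A'\preceq9A$. Apply this to the vectors $\sqrt{p_l}\,(y_l,1)$. We get weights $p'_l\ge0$ with $\sum p_l'\le9$ and $X':=\sum p'_ly_ly_l^T\succeq X$.

Every $y\in y(C)$ equals $\sum_lp'_l\langle y_l,X'^{-1}y\rangle y_l$. By the Cauchy–Schwarz inequality and (6),

$$\sum_lp'_l|\langle y_l,X'^{-1}y\rangle|\le3\langle X'^{-1}y,y\rangle^{1/2}\le6\sqrt r\,\kappa_0.$$

This proves our first result.

THEOREM 2. *Under the assumptions of this section, one can compute in expected polynomial time a set $P\subset C$ of at most $4(r+1)$ points such that*

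$$y(C)\subset\kappa\operatorname{conv}\big(\pm y(P)\big),\qquad\kappa=O\big(r^{3/4}(\log2m)^{1/4}\big).\tag{7}$$

*In particular, for every norm $N$, the best point of $P$ has ratio $\kappa$ in $(\mathcal P)$.*

COROLLARY 1. *Let $F:\mathbb R^r\to\mathbb R$ be convex and even, let $f:=F\circ y$, and let $\bar x\in C$. The condition*

$$\partial_\varepsilon f(\bar x)\subset\mathcal N_\varepsilon(P,\bar x)\quad\text{for all }\varepsilon>0$$

*is necessary for $\bar x$ to maximize $f$ over $C$. It implies $F(y(x)/\kappa)\le f(\bar x)$ for all $x\in C$.*

*Proof.* By Theorem 1 with $D=\operatorname{conv}(P\cup\{\bar x\})$, the condition means that $f\le f(\bar x)$ on $P$. Now use (7). ∎

REMARKS 1.

- Exact solutions of the convex programs are not needed. Add the given ball as a redundant constraint. Then (2) and (4) are strictly feasible, and their solutions have explicit bounds; for instance $\lambda_i\le\rho/|c_i|$. The ellipsoid method [11] yields feasible rational solutions with exponentially small error in the objective. Eigenvectors and square roots are computed to the same accuracy. Since $C$ contains a ball whose radius has polynomial bit size, these errors change only the constant in $\kappa_0$. Each point found is moved slightly toward $x_0$ and rounded to a fixed grid, which keeps bit sizes polynomial.
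- Explicit constraints are essential, by the standard hiding argument (compare [6]). Let $w$ be a random unit vector and $\delta$ a large multiple of $(r^{-1}\log r)^{1/2}$. Let $C$ be the convex hull of the unit ball and $\pm w/\delta$, and let $N:=\max(\delta\|\cdot\|,|\langle w,\cdot\rangle|)$. With high probability, polynomially many membership and norm queries get the same answers as for the ball and $\delta\|\cdot\|$. The ratio attained is then at least $\delta^{-2}$, which has order $r/\log r$.

## 3. Optimality of the exponent 3/4

The *randomized exponential time hypothesis* (rETH; see [7, 15]) states that, for some $s_0>0$, no bounded-error randomized algorithm decides 3-SAT with $L$ variables in time $O(2^{s_0L})$.

Let $\Phi$ be a 3-SAT formula with $L$ variables. Fix an integer $d\ge2$, to be chosen in Section 3.4. Choose a prime $p$ and integers $k,r$ with

$$2^{\lceil L/d^2\rceil}<p<2^{\lceil L/d^2\rceil+1},\qquad k:=\lfloor p^{1/(3d^2)}\rfloor,\qquad r:=3k^2.$$

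In this section $L$ is large, and the constants in $O(\cdot)$ depend only on $d$. In particular $k\ge d^2$, $r\le\sqrt p$ and $\log p=O(\log r)$. Let $\mathbb F$ be the field with $p$ elements.

For a probability vector $\pi$, the number $\|\pi\|^2$ is its *collision probability*, the probability that two independent samples are equal. It cannot decrease when a function is applied to the samples.

### 3.1. TWO FAMILIES OF SIGN VECTORS

*The grid.* Choose $\alpha_1,\dots,\alpha_k,\beta_1,\dots,\beta_k\in\mathbb F^d$ uniformly at random. A *cell* is a pair $(i,j)\in\{1,\dots,k\}^2$, and a *line* is a row or a column of cells. With probability $1-o(1)$:

- (G1) any $d$ of the $\alpha_i$ are linearly independent, and so are any $d$ of the $\beta_j$;
- (G2) for any $d^2$ cells $(i,j)$ in distinct rows and distinct columns, the matrices $\alpha_i\beta_j^T$ are linearly independent.

Indeed, each of these $O(k^{2d^2})$ conditions asks that a polynomial of degree at most $2d^2$ does not vanish. In (G2) the polynomial is nonzero, because the pairs $(\alpha_i,\beta_j)$ can be specialized to all pairs of basis vectors. By the Schwartz–Zippel lemma, some condition fails with probability $O(p^{-1/3})$. Assume (G1) and (G2) from now on.

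Let $\Omega$ be the set of pairs $Z=(Z',Z'')$ of $d\times d$ matrices over $\mathbb F$, so that $\log|\Omega|=O(\log r)$. The matrix $Z'$ will encode a truth assignment, and $Z''$ will be unconstrained. To $Z$ we attach:

- the *label* $(\alpha_i^TZ',\alpha_i^TZ'')\in\mathbb F^{2d}$ of row $i$;
- the *label* $(Z'\beta_j,Z''\beta_j)\in\mathbb F^{2d}$ of column $j$;
- the *symbol* $(\alpha_i^TZ'\beta_j,\alpha_i^TZ''\beta_j)\in\mathbb F^2$ of the cell $(i,j)$.

Every element of $\mathbb F^{2d}$ occurs as a label of every line. The label of a line determines the symbols of its cells. By (G1), two distinct labels of a line give the same symbol in at most $d-1$ cells.

*The coordinates of $\mathbb R^r$.* Each cell has one coordinate. It belongs to both lines through the cell, and its *key* is the symbol of the cell. Each line has in addition $k$ *private* coordinates, whose key is the label of the line. This makes $k^2+2k^2=r$ coordinates, of which $2k$ belong to any given line.

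For each coordinate $T$ and each possible key, draw an independent uniform sign. Define $u(Z)\in\{\pm1\}^r$ by letting $u(Z)_T$ be the sign drawn for $T$ and its key under $Z$. Let $\theta(Z)$ be $u(Z)$ with the signs of the cell coordinates reversed.

The restrictions of $u(Z)$ and $\theta(Z)$ to the coordinates of a line $\ell$ depend only on the label $\sigma$ of $\ell$. Extend them by zero and call them $u_\ell(\sigma)$ and $\theta_\ell(\sigma)$. Then

$$\langle\theta_\ell(\sigma),u_\ell(\sigma)\rangle=k-k=0,\qquad\langle\theta(Z),u(Z)\rangle=2k^2-k^2=k^2.\tag{8}$$

This is the cancellation announced in the introduction: the pairing vanishes on every line, and is large on the whole grid.

For a distribution $\nu$ on $\Omega$, let $u(\nu)$ and $\theta(\nu)$ be the means of $u(Z)$ and $\theta(Z)$. Let $c_T(\nu)$ be the collision probability of the key of $T$.

LEMMA 1. *With probability $1-o(1)$ over the signs, both of the following hold.*

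(a) *For every line $\ell$ and all labels $\sigma,\sigma'$, we have $|\langle\theta_\ell(\sigma),u_\ell(\sigma')\rangle|=O(\sqrt{k\log r})$.*

(b) *For every distribution $\nu$ on $\Omega$ and every set $J$ of coordinates,*

$$\sum_{T\in J}u(\nu)_T^2\le100\log r\,\Big(\sum_{T\in J}c_T(\nu)+\log|\Omega|\Big).$$

Part (b) is an estimate of restricted isometry type. As in [19], the proof uses Maurey's empirical method.

*Proof.* (a) For $\sigma=\sigma'$, use (8). Otherwise the inner product has $2k$ terms. At most $d-1$ of them involve equal keys, and the others are independent uniform signs. By (1), the sum of the latter exceeds $(40kd\log p)^{1/2}$ in absolute value with probability at most $\sqrt2\,p^{-5d}$. There are at most $2kp^{4d}$ triples $(\ell,\sigma,\sigma')$.

(b) Fix a sequence $Z_1,\dots,Z_s\in\Omega$. Let $U_T:=\sum_au(Z_a)_T$, and let $n_T\ge s$ be the number of pairs $(a,a')$ for which $Z_a$ and $Z_{a'}$ give $T$ the same key. Then $U_T$ is a combination of independent signs whose squared coefficients sum to $n_T$.

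Put $A:=4\log2r$ and $D_T:=(U_T^2/n_T-A)_+$. By (1), $\mathbb E\exp(D_T/4)\le1+1/r$. The $D_T$ are independent, so $\mathbb E\exp(\sum_TD_T/4)\le3$. Hence

$$\sum_TD_T\le8s\log|\Omega|\tag{9}$$

fails with probability at most $3|\Omega|^{-2s}$. By a union bound, with probability $1-o(1)$ inequality (9) holds for all $s\ge1$ and all sequences. Fix signs with this property.

Now draw $Z_1,\dots,Z_s$ independently from $\nu$, and write $c_T=c_T(\nu)$. We have $\mathbb EU_T=s\,u(\nu)_T$ and $\mathbb En_T\le s+s^2c_T$. The function $(U,n)\mapsto(U^2/n-A)_+$ is convex for $n>0$. So (9) and Jensen's inequality give

$$\sum_T\Big(\frac{s\,u(\nu)_T^2}{1+sc_T}-A\Big)_+\le8s\log|\Omega|.\tag{10}$$

Let $s$ range over $1,2,4,\dots,2^{\lceil\log_2r\rceil}$. Assign each $T\in J$ to the largest such $s$ with $sc_T\le1$; then $1/s\le2c_T+1/r$. If $J_s$ is the set assigned to $s$, (10) gives

$$\sum_{T\in J_s}u(\nu)_T^2\le\frac{2A|J_s|}s+16\log|\Omega|.$$

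Summing over $s$, we get at most $2A(2\sum_Jc_T+1)+16(\log_2r+2)\log|\Omega|$. This implies (b). ∎

From now on, assume that the conclusions of Lemma 1 hold.

### 3.2. A NORM WHICH HIDES THE FUNCTIONALS

Let $B=O(\log r)$ be an integer with $B^2\ge3d^4+100\log r\,(1+\log|\Omega|)$. Define a norm on $\mathbb R^r$ by

$$\varphi(y):=2d^2\max_{\ell,\sigma}|\langle\theta_\ell(\sigma),y\rangle|+B\|y\|.\tag{11}$$

The maximum has only $2kp^{2d}$ terms, whereas $Z''$ can take $p^{d^2}$ values.

LEMMA 2. *Fix $Z'$ and $y\in\mathbb R^r$, and let $Z''$ be uniform. Then*

$$\Pr\big[\,|\langle\theta(Z',Z''),y\rangle|>\varphi(y)\,\big]\le2p^{-d^2/2}.$$

*Proof.* Let $E:=\{Z'':\langle\theta(Z',Z''),y\rangle>\varphi(y)\}$. Since $y$ can be replaced by $-y$, it suffices to prove that $|E|\le p^{d^2/2}$. Suppose the contrary.

We first pass to a subspace on which $E$ is well spread, as in the density arguments of [10]. Choose an affine subspace $V\subset\mathbb F^{d\times d}$ which maximizes $|E\cap V|\,p^{\operatorname{codim}V/2}$. Comparison with the whole space gives

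$$p^{d^2/2}<|E|\le p^{d^2-\operatorname{codim}V/2},$$

so $\operatorname{codim}V<d^2$. Let $\nu$ be uniform on $\{Z'\}\times(E\cap V)$. By the definition of $E$,

$$\langle\theta(\nu),y\rangle>\varphi(y).\tag{12}$$

Call a cell, a line or a coordinate *fixed* if its symbol, label or key is constant on $\{Z'\}\times V$. By (G1), a line with $d$ fixed cells is fixed.

*Coordinates which are not fixed.* Prescribing the symbol of a non-fixed cell cuts out at most a hyperplane of $V$. By the choice of $V$, each symbol of such a cell has $\nu$-probability at most $p^{-1/2}$. The same bound holds for the labels of a non-fixed line, because that line contains a non-fixed cell. So the set $J$ of non-fixed coordinates satisfies $\sum_Jc_T(\nu)\le rp^{-1/2}\le1$. Lemma 1(b) gives

$$\sum_{T\in J}\theta(\nu)_T^2\le100\log r\,(1+\log|\Omega|).\tag{13}$$

*Fixed coordinates.* Take a maximal family of fixed cells in distinct rows and distinct columns. By (G2) and $\operatorname{codim}V<d^2$, it has fewer than $d^2$ members. The rows and columns through these cells cover all fixed cells. Since $k\ge d^2$, every fixed line is among these covering lines. Consequently:

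- there are at most $2d^2$ fixed lines;
- at most $d^4$ cells lie on two fixed lines;
- at most $2d^3$ fixed cells lie on no fixed line, since a non-fixed covering line has fewer than $d$ fixed cells.

Let $\sigma_\ell$ be the label of the fixed line $\ell$, and write

$$\theta(\nu)=\sum_{\ell\text{ fixed}}\theta_\ell(\sigma_\ell)+\Delta.$$

On $J$, the vector $\Delta$ agrees with $\theta(\nu)$. On the cells counted in the last two items it equals $\pm1$, and elsewhere it vanishes. By (13), $\|\Delta\|\le B$. Hence $\langle\theta(\nu),y\rangle\le\varphi(y)$, which contradicts (12). ∎

### 3.3. THE CONSTRAINT SET

Assign the $L$ variables of $\Phi$ to distinct positions among the $\lceil L/d^2\rceil$ lowest binary digits of the $d^2$ entries of $Z'$. Every matrix $Z'$ then encodes an assignment, and every assignment is encoded by some matrix. Let $e_1,\dots,e_d$ be the standard basis of $\mathbb F^d$. The column $Z'e_l$ determines the variables stored in it.

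The polytope $C$ consists of locally consistent distributions, in the manner of Sherali and Adams [21]. (Reductions of subexponential size to systems with few blocks and very large alphabets appear in [8].) Its variables are the following probability vectors:

- $\pi_\ell$ on $\mathbb F^{2d}$ for each line $\ell$, standing for the law of its label;
- $\mu_a$ on $\mathbb F^d$ for each $a\in\mathbb F^d$, standing for the law of $q=Z'a$;
- $\mu_{a,l}$ on $\mathbb F^d\times\mathbb F^d$ for each $a$ and each $l\le d$, standing for the law of $(q,w)=(Z'a,Z'e_l)$.

For a literal $\psi$ whose variable is stored in column $l$, let $\mu_a(q,\psi)$ be the sum of $\mu_{a,l}(q,w)$ over those $w$ which make $\psi$ true. We impose these linear constraints:

1. The first marginal of $\mu_{a,l}$ is $\mu_a$.
2. $\mu_{a+e_l,l}(q+w,w)=\mu_{a,l}(q,w)$ for all $a,l,q,w$.
3. For all $a,q$ and every clause, the sum of $\mu_a(q,\psi)$ over the literals $\psi$ of the clause is at least $\mu_a(q)$.
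4. For every row $i$ and every $a$, the law of $\langle\sigma',a\rangle$ for $(\sigma',\sigma'')\sim\pi_{\text{row }i}$ equals the law of $\langle\alpha_i,q\rangle$ for $q\sim\mu_a$.
5. The two lines through a cell induce the same law on its symbol.

For $x\in C$, define $y(x)\in\mathbb R^r$ by requiring that its restriction to each line $\ell$ be $\sum_\sigma\pi_\ell(\sigma)u_\ell(\sigma)$. By constraint 5 this is well defined, and it is linear in $x$. The numbers of variables and of inequalities are at most $p^{4d}\le r^{8d^3}$.

#### 3.3.1. *Case where $\Phi$ is satisfiable*

Let $Z'$ encode a satisfying assignment, and let $Z''$ be arbitrary. The point masses determined by $Z=(Z',Z'')$ satisfy all the constraints, and their image is $u(Z)$. Define the norm

$$N_Z:=\max\big(\varphi,|\langle\theta(Z),\cdot\rangle|\big).$$

By (8),

$$\max_{x\in C}N_Z(y(x))\ge k^2\quad\text{for every }Z''.\tag{14}$$

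#### 3.3.2. *Case where $\Phi$ is unsatisfiable*

Fix $x\in C$. We first find $a$ for which $\mu_a$ has a small collision probability. Put

$$\delta_l(a):=\sum_q\sum_{w\ne w'}\mu_{a,l}(q,w)\,\mu_{a,l}(q,w').$$

Let $(q,w)$ and $(q',w')$ be independent samples of $\mu_{a,l}$, and let $t\in\mathbb F$. By constraint 2, iterated, $\delta_l(a+te_l)$ is the probability that $w\ne w'$ and $q+tw=q'+tw'$. For given samples this happens for at most one $t$. So the average of $\delta_l$ over $\mathbb F^d$ is at most $1/p$, and some $a$ has $\sum_l\delta_l(a)\le d/p$. Fix this $a$.

Let $\mu_a(q)>0$. Give each variable a most likely truth value under the conditional probabilities $\mu_a(q,\psi)/\mu_a(q)$. Some clause is violated by this assignment. Each of its literals has conditional probability at most $1/2$, and by constraint 3 one of them has conditional probability at least $1/3$. Two independent samples disagree on that literal with probability at least $4/9$. Therefore $q$ contributes at least $\frac49\mu_a(q)^2$ to $\sum_l\delta_l(a)$, and

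$$\|\mu_a\|^2\le\frac{9d}{4p}\le\frac1k.$$

Now let $q,q'$ be independent samples of $\mu_a$. By constraint 4 and (G1),

$$\sum_{\text{rows }\ell}\|\pi_\ell\|^2\le\mathbb E\,\#\{i:\langle\alpha_i,q-q'\rangle=0\}\le d-1+k\|\mu_a\|^2\le d.\tag{15}$$

Similarly, for any line $\ell$, the collision probabilities of the symbols of its $k$ cells sum to at most

$$d-1+k\|\pi_\ell\|^2.\tag{16}$$

By (15), some row has $\|\pi_\ell\|^2\le d/k$. Each column meets this row in a cell, and by constraint 5 the collision probability of the column is at most that of the cell. So (16) gives $\sum_{\text{columns }\ell}\|\pi_\ell\|^2\le2d$. In total, $\sum_\ell\|\pi_\ell\|^2\le3d$.

For each line $\ell$, lift $\pi_\ell$ to a distribution on $\Omega$ and apply Lemma 1(b) to the coordinates of $\ell$. By (16), their collision probabilities sum to at most $d+2k\|\pi_\ell\|^2$. Adding over the $2k$ lines, we obtain

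$$\|y(x)\|^2\le100\log r\sum_\ell\big(d+2k\|\pi_\ell\|^2+\log|\Omega|\big)=O(k\log^2r).$$

Finally, $\langle\theta_\ell(\sigma),y(x)\rangle$ is an average of the numbers bounded in Lemma 1(a). So it is $O(\sqrt{k\log r})$. Substituting both estimates in (11) gives the following.

LEMMA 3. *There is a constant $K$, depending only on $d$, such that, if $\Phi$ is unsatisfiable,*

$$\varphi(y(x))\le\tau:=K\sqrt k\,\log^2r\quad\text{for all }x\in C.$$

### 3.4. THE LOWER BOUND

The quotient $k^2/\tau$ has order $r^{3/4}/\log^2r$. The bound (14) concerns $N_Z$, which we cannot construct without solving $\Phi$. Lemma 2 allows us to run an algorithm with $\varphi$ in its place.

By a polynomial-time algorithm we mean one whose running time, queries included, is polynomial in the size of the explicit data of $(\mathcal P)$.

THEOREM 3. *Assume rETH. For every randomized polynomial-time algorithm there are constants $\gamma,c>0$ with the following property. For infinitely many $r$ there is an instance of $(\mathcal P)$, with an oracle norm on $\mathbb R^r$ and with at most $r^c$ variables and linear constraints, on which the algorithm returns a point of ratio*

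$$\gamma\,\frac{r^{3/4}}{\log^2r}$$

*with probability less than $2/3$.*

*Proof.* Consider the following test for $\Phi$. Construct $C$, $y$ and $\varphi$, and reject if $C$ is empty. Otherwise use linear programming to pass to the affine hull of $C$, remove the inequalities which are identically tight, and find a Slater point. The map $y$ becomes affine, and the input now satisfies the assumptions of Section 2.

Run the algorithm with an oracle for $\varphi$. If it returns a point $\bar x\in C$, compute $\varphi(y(\bar x))$ within $\tau/4$, and accept when the result exceeds $3\tau/2$. In all other cases reject.

For large $L$ the whole test, including the simulation of the oracle, takes time at most $p^{c_0d}$, where $c_0$ depends on the algorithm but not on $d$. Choose $d>\max(2,2c_0,c_0/s_0)$. The running time is then $O(2^{c_0L/d})=O(2^{s_0L})$.

Put $c:=8d^3$, and choose $\gamma$ so small that $\kappa:=\gamma r^{3/4}/\log^2r$ satisfies $k^2/\kappa\ge2\tau$. Suppose that, for all large $r$, the algorithm attains ratio $\kappa$ with probability at least $2/3$ on all the instances in the statement. We show that the test decides $\Phi$. Properties (G1), (G2) and the conclusions of Lemma 1 fail with probability $o(1)$, so we may assume them.

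If $\Phi$ is unsatisfiable, the test rejects, by Lemma 3.

If $\Phi$ is satisfiable, let $Z'$ encode a satisfying assignment. For the analysis only, draw $Z''$ uniformly and independently of everything else. Wherever $N_Z=\varphi$, a subgradient of $\varphi$ is also a subgradient of $N_Z$. So $N_Z$ has an oracle which gives the same answers as the oracle for $\varphi$ at all such points.

Fix the random choices of the algorithm. Its queries in the run with $\varphi$, together with the image of its output, are at most $p^{c_0d}$ vectors, and they do not depend on $Z''$. By Lemma 2, $N_Z=\varphi$ at all of them, except with probability at most $2p^{c_0d-d^2/2}=o(1)$. When this holds, the runs with $N_Z$ and with $\varphi$ are identical.

By (14), the run with $N_Z$ returns $\bar x\in C$ with $N_Z(y(\bar x))\ge k^2/\kappa\ge2\tau$, with probability at least $2/3$. Hence the run with $\varphi$ returns $\bar x\in C$ with $\varphi(y(\bar x))\ge2\tau$, with probability at least $2/3-o(1)$. In that case the test accepts.

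A constant number of repetitions now decides 3-SAT with bounded error in time $O(2^{s_0L})$, contrary to rETH. ∎

A set $P$ as in (7) gives an algorithm for $(\mathcal P)$: evaluate $N$ on $y(P)$. So Theorem 3 has a consequence in which no oracle appears.

COROLLARY 2. *Assume rETH. No randomized polynomial-time algorithm, given a polytope $C$ by linear inequalities and an affine map $y$ into $\mathbb R^r$, computes a finite set $P\subset C$ with $y(C)\subset\kappa\operatorname{conv}(\pm y(P))$ and $\kappa=o(r^{3/4}/\log^2r)$.*

## 4. Conclusion

For the maximization of an arbitrary norm on $\mathbb R^r$, three ratios must be distinguished, up to logarithmic factors:

- $r^{1/2}$ is attained by a small set of feasible points which always exists [2];
- $r^{3/4}$ is attained in polynomial time under explicit convex quadratic constraints, and under rETH it cannot be improved;
- $r$ is the best possible when the feasible set too is known only through an oracle.

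On the instances of Theorem 3, our upper and lower bounds differ by a factor $O(\log^{9/4}r)$. These instances have more variables than the dimension $r$ of the normed space, and the proof uses the fact that the norm is given by an oracle. We have not determined the best exponent when $M$ is the identity, or when the norm is given by an explicit formula. Theorem 2 applies in both cases.
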